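# Multi-Server Private Information Retrieval with Coded Side Information Containing the Demand: The Role of the Coefficient Field

Claude

*Autonomous unpublished manuscript*

**Abstract.** A user wants to retrieve one of $K$ messages privately from $N$ non-colluding replicated servers. The user knows a random linear combination of $M$ messages, including the requested one, with coefficients in a field of size $q=p^s\ge 3$. We ask how the capacity depends on this field when messages may be arbitrarily long and answers may be nonlinear. We assume $3\le M\le K-1$ and message-independent queries, and we measure the expected download.

Our results are as follows. (i) The capacity meets the field-independent upper bound $1-\min\{M-1,K-M\}/(NK)$ if and only if $s\ge N-1$. Thus, with three servers, $\mathbb F_4$ is strictly better than every prime field. (ii) If $s\le N-2$ and $K\ne 2M-1$, the shortfall is $\Theta(1/\log q)$ for fixed $N$ and $K$. (iii) For fixed $q$ and $K$, the capacity is $1-(1-1/K)/N+O(N^{-2})$, whatever the value of $M$. The converses in (i) and (ii) use entropy inequalities for sums of dependent random variables.

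## I. Introduction

Private Information Retrieval (PIR) lets a user download a message while hiding its index from each server. The capacity of PIR from replicated servers does not depend on the message alphabet [2]. Side information unknown to the servers can reduce the download [3]. In *PIR with Coded Side Information (PIR-CSI)*, the side information is a linear combination of $M$ messages, so a field is part of the problem. We consider the model called PIR-CSI–II, in which the combination involves the requested message.

For $3\le M\le K-1$, the single-server capacity is $1/2$ over every field of size at least three [4]. Kazemi, Karimi, Heidarzadeh, and Sprintson [1] introduced the multi-server problem over prime fields. They achieved the rate $N/(N+1)$ and stated that it is optimal among server-symmetric protocols. That converse does not hold (see Remark 1). A related converse for uncoded side information was refuted by Wang, Heidarzadeh, and Sprintson [5].

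Lu and Jafar [6] found a dependence on the field in a single-server problem where the support of the side information is also private. Their separation is between larger fields and $\mathbb F_2$, where the server knows all nonzero coefficients. Con and Tamo [9] showed that nonlinear repair of scalar Reed–Solomon codes over prime fields approaches the cut-set bound without meeting it.

In this work, we ask which fields are best for multi-server PIR-CSI–II, and whether long messages can compensate for a poor field.

### A. Main Contributions

We show that a field is optimal exactly when its degree over its prime subfield is at least $N-1$. Below this threshold, no message length and no nonlinear coding closes the gap. We determine the order of the gap as $q$ grows, except when $K=2M-1$. For a fixed field, we also determine the leading term of the download overhead as $N$ grows.

The protocols use the randomly idle server of [7], [5] and the random query structures of [4]. Their answers use subfield projections as in [8], [6], or quantization as in [9].

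The converse draws on the principle that rational coefficients obstruct interference alignment [10], [11]. It uses binary expansions of coefficients as in [11]–[13], and conditionally independent copies as in [14]. Entropic sumset inequalities were recently applied to distributed linear computation in [15]. In our setting, the additive structure must first be extracted from the privacy condition, and the resulting variables are only approximately independent.

## II. Problem Formulation

Let $[i]\triangleq\{1,\dots,i\}$, and take logarithms to base two. Throughout, $N\ge2$, $3\le M\le K-1$, and $q=p^s\ge3$ with $p$ prime.

Each of $N$ servers stores $X=(X_1,\dots,X_K)$. The messages are independent and uniform over $\mathbb F_q^m$, and $L\triangleq m\log q$. For $v\in\mathbb F_q^K$, write $v\cdot X\triangleq\sum_i v_iX_i$. The *weight* of $v$ is the size of its support, and $e_1,\dots,e_K$ are the unit vectors.

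The user knows a uniformly random vector $y$ of weight $M$ and the *side information* $Y\triangleq y\cdot X$. The *demand index* $W$ is uniform over the support $S$ of $y$. The user sends a discrete random query $Q_n$ to server $n$. As in [4], [6], the tuple $\Omega\triangleq(W,y,Q_1,\dots,Q_N)$ is independent of $X$. Server $n$ returns an arbitrary function $A_n$ of $(Q_n,X)$. Let $A\triangleq(A_1,\dots,A_N)$.

***Recoverability condition:*** $H(X_W\mid A,Y,\Omega)=0$.

***$W$-privacy condition:*** $I(W;Q_n,A_n,X)=0$ for all $n$. Equivalently, each $Q_n$ is independent of $W$.

Following [5], the *download cost* is $D\triangleq\sum_nH(A_n\mid Q_n)$, and the *rate* is $R\triangleq L/D$. The *capacity* $\mathrm C(q)$ is the supremum of $R$ over all $m$ and all protocols, with $q,N,K,M$ fixed.

Our protocols assign queries to servers in uniformly random order, so they are server-symmetric in the sense of [1]. Our converses assume no symmetry.

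## III. Main Results

Define
$$\mu\triangleq\min\{M-1,K-M\},\qquad \kappa\triangleq K-\mu,\qquad R^*\triangleq1-\frac{\mu}{NK}.$$

**Theorem 1.** *For $N\ge2$, $3\le M\le K-1$, and $q=p^s\ge3$, we have $\mathrm C(q)\le R^*$, with equality if and only if $s\ge N-1$. If $s\ge N-1$, the rate $R^*$ is achieved with $m=N-1$. If $s\le N-2$, then*
$$R^*-\mathrm C(q)\ge\frac1{8N^8K^4p^4}.$$

For $N\ge3$, the capacity is therefore not monotone in $q$. The gap persists even if the messages lie in a large extension of $\mathbb F_q$, because only the field of the side information coefficients matters.

**Theorem 2.** *If, in addition, $s\le N-2$ and $K\ne2M-1$, then*
$$\frac{\mu}{10N^3K^2\lceil\log p\rceil}\le R^*-\mathrm C(q)\le\frac{4N}{\log q}.$$
*The upper bound also holds for $K=2M-1$.*

The upper bound comes from quantizing single symbols. For $K\neq 2M-1$, coding over long messages thus reduces the gap by at most a factor independent of $q$. For $K=2M-1$, we do not determine the order of the gap.

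**Theorem 3.** *For $N\ge3$, $3\le M\le K-1$, and $q\ge3$,*
$$\frac{1-1/K}{N+q^{2K}}\le1-\mathrm C(q)\le\frac{1-1/K}{N}.$$

The limits in $N$ and $q$ therefore do not commute. The quantity $N(1-\mathrm C(q))$ tends to $\mu/K<1/2$ as $q\to\infty$, and to $1-1/K$ as $N\to\infty$.

## IV. The Extension-Degree Threshold

In this section, we prove Theorems 1 and 2. We begin with two lemmas that limit how useful one answer can be for different demands.

*Lines* and *planes* are subspaces of $\mathbb F_q^K$ of dimensions one and two. Two subspaces *meet* if their intersection is nonzero, and are *skew* otherwise. A *$w$-plane* is a plane $\langle e_w,y\rangle$, where $y$ has weight $M$ and $y_w\ne0$. Its nonzero vectors are of three kinds:

- multiples of $e_w$;
- vectors of weight $M-1$ that vanish at $w$;
- vectors of weight $M$ that do not vanish at $w$.

Since $M\ge3$, a $w$-plane determines $w$.

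**Lemma 1.** *Let $P_w$ be a $w$-plane for each $w\in[K]$.*

*(a) Each line lies in at most $\kappa$ of these planes.*

*(b) At most two of the planes meet all the others.*

*(c) The planes can be partitioned into $\mu$ skew pairs and $K-2\mu$ singletons.*

*Proof:* Part (a) follows from the list above, since $\kappa=\max\{K-M+1,M\}$.

Suppose that the planes indexed by $\mathcal J$ meet pairwise, and $|\mathcal J|\ge3$. We claim that there is $\mathcal T\supseteq\mathcal J$ with $|\mathcal T|\le\kappa$ such that each $P_a$ with $a\notin\mathcal T$ meets at most one plane indexed by $\mathcal J$.

First, suppose that these planes share a vector $v\ne0$. Then $v$ has weight at least two, and its support either contains $\mathcal J$ or avoids $\mathcal J$. Let $\mathcal T=\{w:v\in P_w\}$. Suppose $a\notin\mathcal T$ and $P_a$ meets $P_i$ and $P_j$ for distinct $i,j\in\mathcal J$. The three-dimensional space $P_a+\langle v\rangle$ then contains $P_i$ and $P_j$, so it equals $\langle e_a,e_i,e_j\rangle$. The support of $v$ thus lies in $\{a,i,j\}$, which contradicts both alternatives.

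Next, suppose that the planes share no nonzero vector. Take distinct $i,j\in\mathcal J$, and $k\in\mathcal J$ such that $P_k$ does not contain $\ell=P_i\cap P_j$. A plane of the family that does not contain $\ell$ meets $P_i$ and $P_j$ in different lines, so it lies in $P_i+P_j$. One that contains $\ell$ meets $P_k$ in another line, so it lies there too. Hence $|\mathcal J|=3$, the space $P_i+P_j$ is spanned by $\{e_w\}_{w\in\mathcal J}$, and $M=3$. Take $\mathcal T=\mathcal J$. For $a\notin\mathcal J$, the plane $P_a$ intersects this space in at most one line, spanned by a vector of weight two. That vector can lie in $P_w$ only if it vanishes at $w$, which holds for just one $w\in\mathcal J$. This proves the claim.

Part (b) follows from the claim because $\kappa<K$.

For (c), suppose that a largest collection of disjoint skew pairs has fewer than $\mu$ pairs. The unpaired planes meet pairwise, and there are at least three of them because $2\mu\le K-1$. Apply the claim to them. At least $\mu$ indices lie outside $\mathcal T$, and all of these are paired. Hence some pair has both indices outside $\mathcal T$. Each of its two planes is skew to at least two unpaired planes. We can then replace this pair by two pairs, a contradiction. ∎

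For a subspace $V$, let $X_V\triangleq(v\cdot X)_{v\in V}$. For a function $F$ of $X$, put $h\triangleq H(F)$ and
$$f(V)\triangleq I(F;X_V)=L\dim V-H(X_V\mid F).$$
Submodularity of entropy gives
$$f(V)+f(V')\le f(V+V')+f(V\cap V')\le h+f(V\cap V').\tag{1}$$
Let $\lambda(P)$ be the maximum of $f(\ell)$ over lines $\ell\not\subseteq P$, and let $\lambda^*$ be the maximum over all lines.

**Lemma 2.** *With $P_1,\dots,P_K$ as in Lemma 1, let $\sigma\triangleq\kappa h-\sum_wf(P_w)$. Then $\sigma\ge0$, and $h-f(P_w)-\lambda(P_w)\le\sigma$ for every $w$. If $K\ne2M-1$, then also $h-\lambda^*\le\sigma$.*

*Proof:* The partition in Lemma 1(c) has $\kappa$ parts. For each part $G$, let $\sigma_G=h-\sum_{w\in G}f(P_w)$. These numbers are nonnegative by (1), and their sum is $\sigma$.

The second assertion is immediate if $w$ is a singleton. Otherwise, let $w'$ be its partner, and let $o$ be a singleton, which exists since $K>2\mu$. The space $P_{w'}\cap P_o$ has dimension at most one and is skew to $P_w$. By (1),
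$$\lambda(P_w)\ge f(P_{w'}\cap P_o)\ge f(P_{w'})-\sigma_{\{o\}}=h-f(P_w)-\sigma_{\{w,w'\}}-\sigma_{\{o\}}.$$
If $K\ne2M-1$, there are two singletons $o,o'$, and (1) gives $\lambda^*\ge f(P_o\cap P_{o'})\ge h-\sigma$. ∎

### A. Converse Proof for Theorems 1 and 2

An *instance* is a realization of $\Omega$. Entropies below are computed within a fixed instance, and $\mathbb E$ averages over instances.

Let $P=\langle e_W,y\rangle$. Let $h_n,f_n,\lambda_n,\lambda_n^*$ denote $h,f,\lambda(P),\lambda^*$ for $F=A_n$. Define the *interference* $J$ and the *redundancy* $\zeta$ by
$$J\triangleq H(A\mid X_P),\qquad\zeta\triangleq\sum_nh_n-H(A\mid Y)\ge0.$$
Recoverability gives $H(A\mid Y)=L+J$, so $D=L+\mathbb E[J+\zeta]$. By (1),
$$\lambda_n\le h_n-f_n(P)=H(A_n\mid X_P)\le J.$$
Hence the following quantities, and each of their summands, are nonnegative:
$$\eta\triangleq\sum_n\bigl(J-h_n+f_n(P)\bigr),\quad\tau\triangleq\zeta+\sum_n(J-\lambda_n),\quad\varepsilon\triangleq\sum_n(h_n-\lambda_n^*).$$

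Given $Q_n$, draw a plane $P_w$ for each $w$ from the conditional law of $P$ given $Q_n$ and $W=w$. By privacy, $W$ is uniform given $Q_n$. Thus, for any function $\Phi$,
$$\mathbb E\,\Phi(Q_n,P)=\frac1K\,\mathbb E\sum_w\Phi(Q_n,P_w).\tag{2}$$
Put $\bar\sigma\triangleq\kappa D-K\sum_n\mathbb Ef_n(P)$. Lemma 2 and (2) show that $\bar\sigma\ge0$ and $\mathbb E\tau\le\mathbb E\zeta+\mathbb E\eta+\bar\sigma$. If $K\ne2M-1$, they also show that $\mathbb E\varepsilon\le\bar\sigma$.

By the definitions, $N\,\mathbb EJ=\mu D/K+\bar\sigma/K+\mathbb E\eta$. Therefore,
$$ND(R^*-R)=N\,\mathbb E\zeta+\mathbb E\eta+\bar\sigma/K.$$
This proves $R\le R^*$. We also obtain
$$\mathbb EJ\ge\frac{\mu D}{NK},\qquad\mathbb E\tau\le NKD(R^*-R),\tag{3}$$
$$\mathbb E\varepsilon\le NKD(R^*-R)\quad\text{if }K\ne2M-1.\tag{4}$$

A protocol with rate near $R^*$ thus has substantial interference and small $\tau$. The next lemma shows that these two properties conflict over a field of low degree.

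**Lemma 3.** *If $s\le N-2$, then every instance satisfies*

*(i) $J\le(rNp)^2\tau+NpL/r$ for every integer $r\ge1$;*

*(ii) $J\le2N\lceil\log p\rceil(4\tau+\varepsilon)$.*

*Proof:* Both bounds are trivial if $J\le\tau$, so assume $J>\tau$. Choose $v_n\notin P$ such that $U_n\triangleq v_n\cdot X$ satisfies $I(A_n;U_n)=\lambda_n$. Put $L_0\triangleq L-J$. Since $U_n$ is uniform and independent of $X_P$,
$$H(U_n\mid A,X_P)\ge L_0,\qquad H(U_n\mid A_n)=L-\lambda_n\le L_0+\tau.\tag{5}$$

*An integer relation.* Suppose that $v_i$ and $v_j$ are linearly independent modulo $P$. Then $U_i,U_j,X_P$ are independent, and
$$J\ge I(A;U_i,U_j\mid X_P)\ge\lambda_i+\lambda_j\ge2J-\tau,$$
contrary to our assumption. We may therefore rescale the $v_n$ to be congruent modulo $P$. Then
$$T_n\triangleq U_n-U_1=a_nX_W+b_nY$$
for some $a_n,b_n\in\mathbb F_q$.

Since $N-1>s$, the elements $a_2,\dots,a_N$ are linearly dependent over $\mathbb F_p$. After relabeling servers $2,\dots,N$, we have $a_N=\sum_{n=2}^{N-1}c_na_n$ with integers $0\le c_n<p$. Define
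$$U\triangleq U_1,\qquad Z\triangleq\sum_{n=2}^{N-1}c_nT_n,\qquad\Theta\triangleq(A_1,\dots,A_{N-1},Y).$$
Then $U_N$ and $U+Z$ differ by a multiple of $Y$. We have $I(\Theta;A_N)\le\zeta$, so (5) gives
$$J\ge I(U_N;\Theta,A_N)\ge I(U_N;\Theta)+\lambda_N-\zeta.$$
It follows that
$$H(U+Z\mid\Theta)\ge L-\tau.\tag{6}$$
Also by (5),
$$I(U_n;X_P\mid\Theta)\le\tau\ \text{ for }n<N,\qquad I(U;X_P\mid A_1,A_2)\le\tau.\tag{7}$$

*Two inequalities for sums.* For any $\mathbb F_q^m$-valued random variables $V$ and $B$,
$$H(U+V+B\mid\Theta)\le H(U+B\mid\Theta)+I(V;U+V+B\mid\Theta).\tag{8}$$
The last term is at most $I(V;U+V,B\mid\Theta)$, so
$$H(U+V+B\mid\Theta)\le H(U+B\mid\Theta)+I(V;U+V\mid\Theta)+I(B;U,V\mid\Theta).\tag{9}$$

Now let $B$ be conditionally independent of $X$ given $(U,\Theta)$. Then
$$H(U+Z\mid\Theta)\le H(U+Z+B\mid\Theta)+I(B;U\mid\Theta).$$
Apply (8) with $V=Z$, and bound its last term by $I(Z;U,Z+B\mid\Theta)$. Using (6) and (7), we get
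$$J\le2\tau+\bigl[H(U+B\mid\Theta)-L_0\bigr]+I(B;U\mid\Theta)+I(Z;Z+B\mid U,\Theta).\tag{10}$$
The two parts of the lemma follow from two choices of $B$.

*Proof of (i).* Write $Z$ as a sum of $c=\sum_nc_n$ terms, each equal to some $T_n$. For each term, draw $r$ copies from its conditional law given $(U,\Theta)$. Given $(U,\Theta)$, all $t=rc$ copies are independent of one another and of $X$. Let $B_j$ be the sum of the first $j$ copies, and let $B=B_t$.

Conditional independence and (7) give $I(B_j;U\mid\Theta)\le j\tau$. If $V$ is the next copy, then $I(V;U+V\mid\Theta)\le\tau$ by (7), and $I(B_j;U,V\mid\Theta)=I(B_j;U\mid\Theta)$. Thus (9) yields
$$H(U+B_{j+1}\mid\Theta)\le H(U+B_j\mid\Theta)+(j+1)\tau.$$
Summing over $j$ and using (5), we get $H(U+B\mid\Theta)-L_0\le\tau+t(t+1)\tau/2$.

Next, condition on $(U,\Theta)$. A term and its copies are $r+1$ i.i.d. variables whose sum has entropy at most $L$. The term therefore has mutual information at most $L/(r+1)$ with this sum. The $c$ sums are independent given $X$, and they add up to $Z+B$. Hence
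$$I(Z;Z+B\mid U,\Theta)\le cL/(r+1).$$
Substituting in (10) gives $J\le(t+2)^2\tau+cL/(r+1)$. Since $c\le(N-2)(p-1)$, this proves (i).

*Proof of (ii).* We may assume $J>\tau+\varepsilon$. If $\lambda_n^*$ were attained by a line in $P$, then
$$J-\tau\le\lambda_n\le H(A_n\mid X_P)\le h_n-\lambda_n^*\le\varepsilon,$$
a contradiction. Thus $\lambda_n=\lambda_n^*$ for all $n$.

Also $v_1\ne v_2$, since otherwise $J\ge I(U;A_1,A_2)\ge\lambda_1+\lambda_2-\zeta\ge2J-\tau$. These two vectors lie outside $P$ and are congruent modulo $P$, so they are linearly independent.

Draw $B,B',B''$ from the conditional law of $T_2$ given $(U,A_1,A_2)$, conditionally independently of one another and of $X$. Then
$$H(B\mid U,\Theta)=H(U_2\mid U_1,A_1,A_2)\ge L-(h_1-\lambda_1)-h_2\ge L_0-\varepsilon.\tag{11}$$
By (5) and (7),
$$H(U+B\mid\Theta)\le L_0+\tau,\qquad I(B;X,B'\mid\Theta)\le I(T_2;U\mid A_1,A_2)\le\tau.\tag{12}$$
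Since $H(U\mid\Theta)\ge L_0$, these bounds and symmetry give $I(B';U+B'\mid\Theta)\le2\tau$.

For any $\mathbb F_q^m$-valued function $V$ of $(X,B')$, define
$$\nu(V)\triangleq I(V;V+B\mid U,\Theta)=H(V+B\mid U,\Theta)-H(B\mid U,\Theta).$$
For $V\in\{B',T_2,\dots,T_{N-1}\}$, inequalities (7), (9), and (12) give
$$H(V+B\mid U,\Theta)\le H(U+V+B\mid\Theta)\le L_0+4\tau.$$
By (11), each of these variables satisfies $\nu(V)\le\Delta\triangleq4\tau+\varepsilon$.

In the next two displays, everything is conditioned on $(U,\Theta)$. Adding an independent variable cannot decrease entropy. Hence, even for dependent $V$ and $V'$,
$$\begin{aligned}\nu(V+V')&\le H(V+V'+B+B'')-H(B)\\&\le I(V,V';V+B,V'+B'')+H(B+B'')-H(B)\\&\le\nu(V)+\nu(V')+\Delta.\end{aligned}$$
In particular, $\nu(2B')\le3\Delta$. Similarly,
$$\begin{aligned}\nu(2V)&\le H(2V+2B''+B)-H(B)\\&\le I(V;V+B'')+H(2B''+B)-H(B)\\&\le\nu(V)+3\Delta.\end{aligned}$$

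The binary expansions of the $c_n$ build $Z$ from zero in $\lceil\log p\rceil$ rounds. Each round doubles the current sum and adds at most $N-2$ of the $T_n$, which increases $\nu$ by at most $(2N-1)\Delta$. By (10) and (12),
$$J\le4\tau+\nu(Z)\le4\tau+(2N-1)\lceil\log p\rceil\Delta\le2N\lceil\log p\rceil\Delta.\qquad∎$$

To complete the converse, average Lemma 3(i) with $r=2N^2Kp$. Using (3), $\mu\ge1$, and $L\le D$, we get
$$\frac D{2NK}\le(2N^3Kp^2)^2\,NKD\,(R^*-R).$$
This is the gap in Theorem 1. If $K\ne2M-1$, averaging Lemma 3(ii) and using (3) and (4) gives
$$\frac{\mu D}{NK}\le10N^2KD\lceil\log p\rceil(R^*-R).$$
This is the lower bound in Theorem 2.

### B. Achievability Proof for Theorems 1 and 2

Call a map $\varphi$ on $\mathbb F_q^m$ *separating* if there are $a_1,\dots,a_{N-1}\in\mathbb F_q^\times$ such that, with $a_N=0$, the tuple $(\varphi(u+a_nx))_{n\in[N]}$ determines $x$ for all $u,x\in\mathbb F_q^m$.

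**Lemma 4.** *A separating map with at most $b$ values exists in the following cases:*

*(a) $s\ge N-1$, $m=N-1$, and $b=q$;*

*(b) $s$ arbitrary, $m=1$, and $b=10q^{1/(N-1)}$.*

*Proof:* (a) Choose $a_1,\dots,a_{N-1}$ linearly independent over $\mathbb F_p$, and a uniformly random $\mathbb F_p$-linear map $\varphi:\mathbb F_q^m\to\mathbb F_p^s$. For $x\ne0$, the values $\varphi(a_nx)$ with $n<N$ are independent and uniform, so they all vanish with probability $q^{-m}$. By the union bound, some $\varphi$ makes $x\mapsto(\varphi(a_nx))_{n<N}$ injective. This map is separating because $\varphi(a_nx)=\varphi(u+a_nx)-\varphi(u)$.

(b) Put $\rho=q^{(N-2)/(N-1)}$. Choose integers $j\ge0$ and $d\ge1$ with
$$p^j\le\rho<p^{j+1},\qquad 4d-3\le\rho/p^j<4d+1.$$
Represent $x\in\mathbb F_q$ by coordinates $x_1,\dots,x_s\in\{0,\dots,p-1\}$ in a basis over $\mathbb F_p$, and set
$$\varphi(x)=(\lfloor x_{j+1}/d\rfloor,x_{j+2},\dots,x_s).$$
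This map takes at most $2q/(dp^j)\le10q/\rho$ values.

Let $\Gamma$ consist of the elements whose coordinate $j+1$ lies in $[-2(d-1),2(d-1)]$ modulo $p$ and whose later coordinates vanish. Then $0\in\Gamma$ and $|\Gamma|\le\rho$. If $(u,x)$ and $(u',x')$ give the same tuple, then $a_n(x-x')\in\Gamma$ for all $n<N$.

For independent uniform $a_n\in\mathbb F_q^\times$, a fixed nonzero difference has this property with probability at most $(\rho/q)^{N-1}=1/q$. A union bound over the $q-1$ nonzero differences completes the proof. ∎

Assume $q>N$, and fix a separating map with at most $b$ values. Fix $\theta\in\mathbb F_q\setminus\{0,1\}$, and fix $\gamma$ with $\gamma+a_n\ne0$ for all $n\in[N]$. Let $z\triangleq y-y_We_W$.

**Separating-Map Protocol:**

***Step 1:*** The user selects the *direct mode* with probability $\kappa N/(NK-\mu)$, and the *masked mode* otherwise.

***Step 2:*** The user chooses vectors $t$ and $u'$ from the following table.

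| Case | Direct mode | Masked mode |
|---|---|---|
| $\mu=M-1$ | $t=z$ | $t=y_We_W$; $u'$ uniform of weight $M-2$ with $u'_W=0$ |
| $\mu<M-1$ | $t=z+\theta y_We_W$ | $t=z$; $u'$ uniform of weight one, supported outside $S$ |

The user sets $u=0$ in the direct mode and $u=\gamma t+u'$ in the masked mode.

***Step 3:*** The user sends the vectors $u+a_nt$, $n\in[N]$, to the servers in uniformly random order.

***Step 4:*** A server that receives $v\ne0$ returns $\varphi(v\cdot X)$. A server that receives zero returns nothing.

**Example 1.** Let $N=3$, $K=4$, $M=3$, and $\mathbb F_4=\{0,1,\omega,\omega^2\}$. The trace $\mathrm{Tr}:\mathbb F_4\to\mathbb F_2$ is separating already for $m=1$, with $(a_1,a_2)=(1,\omega)$. Suppose that $W=1$ and $Y=X_1+X_2+X_3$.

With probability $9/11$, two servers return $\mathrm{Tr}(T)$ and $\mathrm{Tr}(\omega T)$, where $T=\omega X_1+X_2+X_3$. Otherwise, the user draws $c\in\mathbb F_4^\times$, and the three servers return $\mathrm{Tr}(a(X_2+X_3)+cX_4)$ for the three nonzero values of $a$. The expected download is $24/11$ bits for a two-bit message, so the rate is $11/12$. By Theorem 1, the capacity over any prime field is smaller.

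**Lemma 5.** *The protocol satisfies recoverability and $W$-privacy, and its rate is at least $R^*L/((N-1)\log b)$.*

*Proof:* Since $\varphi(0)$ is known, the user obtains all $N$ values $\varphi(u\cdot X+a_n\,t\cdot X)$, and hence $t\cdot X$. In every case, $t$ and $y$ span $\langle e_W,y\rangle$. The user therefore recovers $X_W$.

For privacy, condition on $W=w$. A given server receives a nonzero direct query with probability $\kappa(N-1)/(NK-\mu)$, and a masked query with probability $\mu(N-1)/(NK-\mu)$. These probabilities are in the ratio $\kappa:\mu$.

If $\mu=M-1$, the query is uniform among vectors of weight $\mu$ whose support avoids $w$ (direct) or contains $w$ (masked). If $\mu<M-1$, it is uniform among vectors of weight $M=\kappa$ whose support contains $w$ (direct) or avoids $w$ (masked). In both cases, a nonzero query is uniform over all vectors of that weight, whatever $w$ is.

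Finally, the expected number of nonempty answers is $(N-1)/R^*$, and each has entropy at most $\log b$. ∎

If $s\ge N-1$ and $q\ge3$, then $q>N$, and Lemmas 4(a) and 5 give the rate $R^*$. This completes the proof of Theorem 1.

For any $q>N$, Lemmas 4(b) and 5 give
$$\mathrm C(q)\ge\frac{R^*}{1+(N-1)\log10/\log q}\ge R^*-\frac{4N}{\log q}.$$
For $q\le N$, the last expression is negative, so the bound is trivial. This completes the proof of Theorem 2.

**Remark 1.** For $N=2$, $K=4$, $M=3$, and $q=3$, the protocol has rate $7/8$. This exceeds the value $2/3$ stated in [1, Theorem 2]. The conflict remains under the cost measure of [1], the joint entropy of the answers for given $(W,y)$. That entropy is at most the expected answer length plus $\log(N+1)$, and the extra term is negligible when the same queries are applied to many blocks.

The step that fails is [1, Lemma 1]. It equates the law of a query for one pair $(W,y)$ with its law for a single pair $(W',y')$. Privacy only equates these laws after averaging over the side information.

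## V. Many Servers over a Fixed Field

In this section, we prove Theorem 3.

### A. Converse Proof for Theorem 3

We keep the notation of Section IV-A. Fix an instance, and let $V$ be a subspace skew to $P$. By recoverability, $H(A\mid X_V)\ge H(X_W\mid X_V,Y)=L$. Thus,
$$\sum_nf_n(V)\le\sum_nh_n-H(A\mid X_V)\le\sum_nh_n-L.$$
Let $F_n(P)$ be the sum of $f_n(V)$ over all subspaces $V$ of dimension at most two that are skew to $P$. There are at most $q^{2K}$ of them, so
$$\sum_n\mathbb EF_n(P)\le q^{2K}(D-L).\tag{13}$$

Now fix a query to server $n$ and a $w$-plane $P_w$ for each $w$. By Lemma 1(b), there are distinct indices $a,b$ such that each $P_w$ with $w\notin\{a,b\}$ is skew to some plane of the family. By Lemma 1(a), so is $P_a\cap P_b$. These $K-1$ subspaces are distinct. Hence (1) gives
$$\sum_wf_n(P_w)\le h_n+f_n(P_a\cap P_b)+\sum_{w\ne a,b}f_n(P_w)\le h_n+\sum_wF_n(P_w).$$
By (2), $\mathbb Ef_n(P)\le\mathbb Eh_n/K+\mathbb EF_n(P)$. Combining this with (13), we obtain
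$$N(D-L)\ge N\,\mathbb EJ\ge\sum_n\mathbb E\bigl[h_n-f_n(P)\bigr]\ge\Bigl(1-\frac1K\Bigr)D-q^{2K}(D-L).$$
Therefore $1-R\ge(1-1/K)/(N+q^{2K})$.

### B. Achievability Proof for Theorem 3

Let $m=N-1\ge2$, and let $z$ and $\theta$ be as before. A nonempty query is a tuple $(j,x,\alpha,\beta)$. Here $j\in[K]$, the vector $x$ has weight $M-1$ with $x_j=0$, and $\alpha,\beta$ are linearly independent linear functionals on $\mathbb F_q^m$. The answer is the single symbol $\alpha(X_j)+\beta(x\cdot X)$.

**Fixed-Field Protocol:**

***Step 1:*** The user draws a uniformly random basis $\psi_1,\dots,\psi_{N-1}$ of the space of linear functionals. The user selects the direct mode with probability $N/(NK-K+1)$, and the masked mode otherwise.

***Step 2:*** In the direct mode, the $N$th query is empty. For $n<N$, the $n$th query is
$$(W,\ z,\ \psi_n+y_W\psi_{n+1},\ \psi_{n+1}),$$
where the subscripts of $\psi$ are taken modulo $N-1$.

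In the masked mode, the user draws $j$ uniformly from $[K]\setminus\{W\}$. The user sets $t=z$ if $j\notin S$, and $t=z+\theta y_We_W$ if $j\in S$. Let $\beta_N=\psi_2$, and let $\beta_n=\psi_2-\theta\psi_n$ for $n<N$. The $n$th query is
$$(j,\ t-t_je_j,\ \psi_1+t_j\beta_n,\ \beta_n).$$
No $\beta_n$ is a multiple of $\psi_1$, so these queries are valid.

***Step 3:*** The user sends the queries to the servers in uniformly random order.

**Lemma 6.** *The protocol satisfies recoverability and $W$-privacy, and its rate is $1-(K-1)/(NK)$.*

*Proof:* In the direct mode, the answers are $\psi_n(X_W)+\psi_{n+1}(Y)$ for $n<N$. Together with $Y$, they determine $X_W$. In the masked mode, the answers are $\psi_1(X_j)+\beta_n(t\cdot X)$. Subtracting the last answer from the others gives $-\theta\psi_n(t\cdot X)$ for all $n<N$. This determines $t\cdot X$, and hence $X_W$.

For privacy, condition on $W=w$. A given server receives a nonempty direct query with probability $(N-1)/(NK-K+1)$, and a masked query with $K-1$ times that probability. Given a nonempty query, the three events
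$$w=j,\qquad w\in\operatorname{supp}x,\qquad w\notin\{j\}\cup\operatorname{supp}x$$
therefore have probabilities $1/K$, $(M-1)/K$, and $(K-M)/K$. Within each event, $(j,x)$ is uniform, because $y$ is uniform among weight-$M$ vectors with $y_w\neq0$. Thus $(j,x)$ is uniform over all admissible pairs.

The random basis makes $(\alpha,\beta)$ uniform over all linearly independent pairs, independently of $(j,x)$. The law of the query therefore does not depend on $w$.

The expected download is $NK(N-1)/(NK-K+1)$ symbols for a message of $N-1$ symbols, which gives the stated rate. ∎
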